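# A Short Proof and a Correction of the Optimality Conditions for Robust Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the budget allocation problem of Gao, Xiao, Zhou and Chen (2017) for robust ranking and selection. Outputs are independent and normal with known parameters, and a static allocation is chosen to maximize an approximated probability of correct selection. Their main theorem states that three balance conditions imply asymptotic optimality. With optimality measured by the decay rate of the approximated error probability, this implication is false in general, and the published argument addresses its converse. We prove the converse by one elementary perturbation, without convexity or Lagrange multipliers. The same perturbation leads to an explicit condition that is both necessary and sufficient. We also prove the published implication on exactly the instances where it is true: those with one scenario per design, and those in which all non-best designs share the same worst-case mean.

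*Key words:* Ranking and selection; OCBA; input uncertainty; optimality conditions; Monge property.

## 1 Introduction

Ranking and selection (R&S) uses simulation to choose among finitely many designs. Optimal computing budget allocation (OCBA) asks how a fixed number of replications should be divided among them (Chen et al., 2000). A standard large-budget criterion is the exponential decay rate of the error probability (Glynn & Juneja, 2004).

When the input distribution is uncertain, each design can be simulated under several scenarios and judged by its worst one (Fan et al., 2013). Gao et al. (2017) brought this model into the OCBA framework. Their Theorem 4 states that three balance conditions make an allocation asymptotically optimal. Its proof combines an asymptotic convexity lemma, the Karush–Kuhn–Tucker (KKT) equations and a lemma on sums of exponentials. Wan et al. (2024) later obtained a simpler allocation rule by optimizing a different error bound.

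The closest earlier work concerns selecting a top subset of designs, which leads to an allocation problem of the same form. Gao & Chen (2015) proposed the analogous balance conditions, and Zhang et al. (2023) showed that they are incomplete. You et al. (2023) proved that the optimum is unique and that the conditions are necessary but not sufficient. They characterized the optimum through KKT dual variables, reported a monotonicity property, and discussed finer balance conditions on subgroups of designs. Qin & You (2023) extended the dual characterization to other problems. Thus necessity, uniqueness and the possible failure of sufficiency are known, and we do not claim them as new.

In this research, we treat the normal, known-parameter problem of Gao et al. (2017) by a direct argument. Their theorem cannot be proved as printed, because it has counterexamples. We prove the following instead.

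- The three conditions hold at the optimum on every instance (Theorem 3). This is the implication that the published proof addresses, and it follows in a few lines from one perturbation.
- Strengthening two of the conditions gives an exact test for optimality that involves no unknown multipliers (Theorem 4).
- The printed implication holds if and only if there is one scenario per design or all non-best designs have the same worst-case mean (Theorem 5).

We have not seen this argument, the explicit test or the classification elsewhere, but the ingredients are classical. Reciprocal sample sizes are used in survey allocation (Kokan & Khan, 1967). Moving budget away from a slack comparison is a standard way to equalize rates (see, e.g., Garivier & Kaufmann, 2016), and Lemma 2 is a supply–demand inequality in the sense of Gale (1957). Theorem 4 uses the northwest-corner rule for Monge costs (Hoffman, 1963) and the lattice property of minimizers of a submodular function (Topkis, 1978). Everything we need is proved below.

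Section 2 sets up the problem, Section 3 proves the three theorems, Section 4 works out a small counterexample, and Section 5 concludes.

## 2 Problem Statement

### 2.1 Preliminaries

There are $k\ge2$ designs, each with $m\ge1$ scenarios. Simulation outputs are independent and normal, with known means and known positive variances. The worst-case scenario of a design is the one with the largest mean, and the best design has the smallest worst-case mean. As in Gao et al. (2017), the best design and the worst-case scenarios are assumed to be unique.

Let $\mathcal S_1$ consist of the $m$ scenarios of the best design, and let $\mathcal S_2$ consist of the worst-case scenarios of the other $k-1$ designs. With $K=m+k-1$, label them $\mathcal S_1=\{1,\dots,m\}$ and $\mathcal S_2=\{m+1,\dots,K\}$ so that their means satisfy

$$\mu_1\le\dots\le\mu_m<\mu_{m+1}\le\dots\le\mu_K .$$

Throughout, $i,i'\in\mathcal S_1$ and $j,j'\in\mathcal S_2$, while $s$ belongs to either set. We use the following notation:

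- $n$: the simulation budget;
- $\alpha_s$: the fraction of the budget given to scenario $s$;
- $\sigma_s^2$ and $\bar X_s$: the variance and the sample mean of scenario $s$;
- $v_s=\sigma_s^2/\alpha_s$, which is $n$ times the variance of $\bar X_s$;
- $w_s=\alpha_s^2/\sigma_s^2$, and $w(A)=\sum_{s\in A}w_s$ for a set $A$ of scenarios;
- $c_{ij}=(\mu_j-\mu_i)^2/2$.

The *rate* of a pair $(i,j)$ and the overall rate are

$$\mathcal R_{ij}(\alpha)=\frac{c_{ij}}{v_i+v_j},\qquad \mathcal R(\alpha)=\min_{i,j}\mathcal R_{ij}(\alpha),\tag{1}$$

with $\mathcal R_{ij}=0$ if $\alpha_i\alpha_j=0$. These functions are continuous and homogeneous of degree one on nonnegative vectors. A pair is *critical* if $\mathcal R_{ij}=\mathcal R$, and its two scenarios are then *partners* of each other.

### 2.2 Problem Formulation

Gao et al. (2017) maximize the approximated probability of correct selection, $APCS=1-\sum_{i,j}P\{\bar X_i>\bar X_j\}$, with sample sizes treated as real numbers. Budget spent outside $\mathcal S_1\cup\mathcal S_2$ does not affect it. We therefore define an *allocation* to be a probability vector $\alpha=(\alpha_1,\dots,\alpha_K)$, and call it *positive* if all its entries are positive. With $\Phi$ the standard normal distribution function,

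$$E_n(\alpha):=1-APCS=\sum_{i,j}\Phi\Big(-\sqrt{2n\mathcal R_{ij}(\alpha)}\Big).\tag{2}$$

Their problem (8) is

$$\text{minimize } E_n(\alpha)\text{ over all allocations }\alpha.\tag{3}$$

Their conditions (9)–(11) are, in our notation,

$$w(\mathcal S_1)=w(\mathcal S_2),\tag{4}$$

$$\min_j\mathcal R_{ij}\ \text{ is the same for all } i,\tag{5}$$

$$\min_i\mathcal R_{ij}\ \text{ is the same for all } j.\tag{6}$$

The common value in (5) or (6) must be $\mathcal R$. Hence (5) and (6) together say exactly that *every scenario has a partner*.

Since $APCS\to1$ under every positive allocation, its limit cannot rank them. Following Glynn & Juneja (2004), we call an allocation *asymptotically optimal* if it maximizes $\mathcal R$. Such an allocation exists by compactness, and it is positive because $\mathcal R$ vanishes on all other allocations. Lemma 1 connects this definition with (3). Theorem 4 will show that it is equivalent to being the limit of the solutions of (3).

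## 3 Optimality Conditions

### 3.1 Asymptotic Optimal Solution

Two lemmas are needed. The first is the usual normal tail estimate.

**Lemma 1** *As $n\to\infty$, $-n^{-1}\log E_n(\alpha)\to\mathcal R(\alpha)$ uniformly over allocations. Consequently, every limit point of solutions of (3) is asymptotically optimal.*

**Proof.** The largest term in (2) is $\Phi(-x)$, where $x=\sqrt{2n\mathcal R(\alpha)}$. Therefore

$$(2\pi)^{-1/2}e^{-(x+1)^2/2}\le E_n(\alpha)\le m(k-1)e^{-x^2/2},$$

where the lower bound comes from integrating the normal density over $[x,x+1]$. Since $\mathcal R$ is bounded, taking logarithms gives the first claim. The rates of solutions of (3) thus tend to $\max\mathcal R$, and the second claim follows by continuity. $\square$

The second lemma rests on one observation: a pair's rate depends only on $v_i+v_j$, so variance can be moved from one member of the pair to the other.

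**Lemma 2** *Let $\alpha$ be asymptotically optimal. Let $A$ be a subset of one of $\mathcal S_1,\mathcal S_2$, and let $B$ be a subset of the other that contains all partners of members of $A$. Then $w(A)\le w(B)$.*

**Proof.** Add a small $t>0$ to $v_s$ for $s\in A$, and subtract it for $s\in B$. No critical pair has its sum $v_i+v_j$ increased, and the other pairs have room to spare. So $\mathcal R$ does not decrease.

The total $\sum_s\alpha_s=\sum_s\sigma_s^2/v_s$ has derivative $w(B)-w(A)$ at $t=0$. If this were negative, the total would drop below one. Scaling the new vector back up to an allocation would then strictly increase $\mathcal R$, a contradiction. $\square$

**Theorem 3** *Every asymptotically optimal allocation satisfies (4)–(6). Moreover, for each $n>0$, every positive solution of (3) satisfies (4) exactly.*

**Proof.** Lemma 2 with $(A,B)=(\mathcal S_1,\mathcal S_2)$ and $(\mathcal S_2,\mathcal S_1)$ gives (4). If a scenario $s$ had no partner, then $(A,B)=(\{s\},\emptyset)$ would give $w_s\le0$. Hence (5) and (6) hold.

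For the last claim, the two shifts used for (4) leave every $\mathcal R_{ij}$ unchanged. If (4) failed, one of them would save budget, and scaling up would reduce every term of (2). $\square$

This already yields all that the published argument derives. For large $n$, solutions of (3) are positive and satisfy (4), and their limit points satisfy (5) and (6). The only derivative taken was that of $\sum_s\sigma_s^2/v_s$.

### 3.2 Sufficient Conditions

Conditions (5) and (6) require each scenario to have a partner, but they do not say which one. To specify this, fix a positive allocation. Starting from $0$, lay out consecutive open intervals $T_1,\dots,T_m$ of lengths $w_1,\dots,w_m$. Starting again from $0$, lay out $T_{m+1},\dots,T_K$ of lengths $w_{m+1},\dots,w_K$. Say that $(i,j)$ *overlaps* if $T_i\cap T_j\ne\emptyset$.

Define the slack $d_{ij}=c_{ij}-\mathcal R(\alpha)(v_i+v_j)$. It is nonnegative and vanishes exactly on the critical pairs. Expanding the squares in $c_{ij}$ gives

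$$d_{ij'}+d_{i'j}-d_{ij}-d_{i'j'}=(\mu_{i'}-\mu_i)(\mu_{j'}-\mu_j).\tag{7}$$

**Theorem 4** *A positive allocation $\alpha$ is asymptotically optimal if and only if it satisfies (4) and every overlapping pair is critical. There is exactly one such allocation, and the solutions of (3) converge to it as $n\to\infty$.*

**Proof.** *Sufficiency and uniqueness.* Let $\pi_{ij}$ be the length of $T_i\cap T_j$. By (4), $\sum_j\pi_{ij}=w_i$ and $\sum_i\pi_{ij}=w_j$. Put $C=\sum_{i,j}\pi_{ij}c_{ij}$. For any positive allocation $\beta$,

$$1+\sum_s\frac{(\alpha_s-\beta_s)^2}{\beta_s}=\sum_s w_s\frac{\sigma_s^2}{\beta_s}=\sum_{i,j}\pi_{ij}\Big(\frac{\sigma_i^2}{\beta_i}+\frac{\sigma_j^2}{\beta_j}\Big)\le\frac{C}{\mathcal R(\beta)}.\tag{8}$$

For $\beta=\alpha$, equality holds because overlapping pairs are critical, so $C=\mathcal R(\alpha)$. For $\beta\ne\alpha$, the left side exceeds one, so $\mathcal R(\beta)<\mathcal R(\alpha)$.

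*Necessity.* Let $\alpha$ be asymptotically optimal. By Theorem 3, (4) holds and every scenario has a partner. If $i\le i'$ and $j\le j'$, and both $(i,j')$ and $(i',j)$ are critical, then (7) forces $d_{ij}=d_{i'j'}=0$. Hence the set of critical pairs is closed under coordinatewise maximum and minimum.

Now let $(i,j)$ overlap. The right end of $T_i$ exceeds the left end of $T_j$. Thus $w(A)>w(B)$ for $A=\{s\in\mathcal S_1:s\le i\}$ and $B=\{s\in\mathcal S_2:s<j\}$. By Lemma 2, some critical pair has first coordinate at most $i$ and second coordinate at least $j$. Its maximum with any critical pair containing $i$ is a critical pair $(i,j')$ with $j'\ge j$.

Exchanging the roles of the two sets gives a critical pair $(i',j)$ with $i'\ge i$. The minimum of $(i,j')$ and $(i',j)$ is $(i,j)$, which is therefore critical.

*Convergence.* A maximizer of $\mathcal R$ exists, and the two parts above show that it is unique. Lemma 1 and compactness complete the proof. $\square$

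The theorem has a simple reading. Condition (4) makes the two rows of intervals equally long. The remaining condition matches them in order of their means and requires every matched comparison to be a hardest one. The numbers $\pi_{ij}(v_i+v_j)$ play the role of the dual variables of You et al. (2023), but here they are read directly from the allocation.

We can now decide when the printed implication is true. Note that $\mu_1=\mu_m$ means $m=1$, because worst-case scenarios are unique.

**Theorem 5** *If $\mu_1=\mu_m$ or $\mu_{m+1}=\mu_K$, then every positive allocation satisfying (4)–(6) is asymptotically optimal. Otherwise, infinitely many positive allocations satisfy (4)–(6), and only one of them is asymptotically optimal.*

**Proof.** In the first case, the right side of (7) is always zero. Given $(i,j)$, use (5) and (6) to choose a partner $j'$ of $i$ and a partner $i'$ of $j$. Then (7) gives $d_{ij}=0$. So all pairs are critical, and Theorem 4 applies.

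In the second case, put $g_i=\mu_m-\mu_i$, $g_j=\mu_j-\mu_{m+1}$ and $c=c_{m,m+1}$. Each of $\mathcal S_1$ and $\mathcal S_2$ contains a scenario with $g_s=0$ and a scenario with $g_s>0$. Take any $\eta>0$ smaller than $c$ and than every positive product $g_ig_j$. For $0<t<c-\eta$, define the positive numbers

$$x_i=c_{i,m+1}-c+t+\eta\,\mathbf 1\{g_i>0\},\qquad x_j=c_{m,j}-t-\eta\,\mathbf 1\{g_j=0\}.$$

Then

$$c_{ij}-x_i-x_j=g_ig_j+\eta\big(\mathbf 1\{g_j=0\}-\mathbf 1\{g_i>0\}\big)\ge0,$$

with equality whenever exactly one of $g_i,g_j$ is zero.

Let $\alpha$ be the allocation proportional to $(\sigma_s^2/x_s)$, so that $v$ is proportional to $x$. The pairs attaining equality are critical and include every scenario, so (5) and (6) hold.

As $t\downarrow0$ we have $x_m\to0$, so $w(\mathcal S_1)/w(\mathcal S_2)\to\infty$. As $t\uparrow c-\eta$ we have $x_{m+1}\to0$, so this ratio tends to $0$. By continuity, some $t$ also gives (4).

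Finally, $\mathcal R_{m,m+1}/\mathcal R=c/(c-\eta)$, so different values of $\eta$ give different allocations. By Theorems 3 and 4, exactly one solution of (4)–(6) is asymptotically optimal. $\square$

## 4 Numerical Example

We use the mean configuration of the first test problem of Gao et al. (2017), reduced to $k=3$ and $m=2$, with unit variances. The three designs have scenario means $(1,2)$, $(2,3)$ and $(3,4)$, so $(\mu_1,\mu_2,\mu_3,\mu_4)=(1,2,3,4)$. Consider

$$\alpha=\big(\varepsilon,\ \tfrac12-\varepsilon,\ \tfrac12-\varepsilon,\ \varepsilon\big),\qquad 0<\varepsilon\le\tfrac1{16}.$$

Condition (4) holds by symmetry, and (1) gives

$$\mathcal R_{13}=\mathcal R_{24}=2\varepsilon(1-2\varepsilon),\qquad \mathcal R_{23}=\frac{1-2\varepsilon}{8},\qquad \mathcal R_{14}=\frac{9\varepsilon}{4}.$$

The pairs $(1,3)$ and $(2,4)$ are critical, so (5) and (6) hold throughout this range. Yet the rate $2\varepsilon(1-2\varepsilon)$ tends to zero with $\varepsilon$. A solution of (4)–(6) can therefore attain an arbitrarily small fraction of the optimal rate.

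Theorem 4 identifies what is missing. The overlapping pairs are $(1,3)$, $(2,3)$ and $(2,4)$, and $(2,3)$ is critical only when $\varepsilon=1/16$. The optimal allocation is thus $(1,7,7,1)/16$, with rate $7/64$.

## 5 Conclusions

In this study, we examined the static allocation problem of Gao et al. (2017) for independent normal outputs with known parameters. One shift of variance between two sets of scenarios shows that their three balance conditions are necessary for asymptotic optimality. The conditions are sufficient exactly when $m=1$ or all non-best designs have the same worst-case mean. In general, the optimum is characterized by (4) together with the criticality of all overlapping pairs. These results concern the approximated probability of correct selection under static allocations. We have not analyzed which allocation the sequential procedure of Gao et al. (2017) approaches.
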